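# A SHORT PROOF OF ROBUST Q-AGGREGATION UNDER COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of Anonymous (2026), a leading-one oracle inequality for aggregating $M$ predictors under covariate shift. Their rule estimates pairwise risk differences and distances by median-of-means (MOM), repairs the distances to a Euclidean geometry, and solves a variational inequality (VI). We measure all estimation errors in the repaired distances. The triangle inequality then reduces the risk calculation to two entrywise bounds and one average, with no variance decomposition around the oracle and no Cauchy–Schwarz step. The rule, assumptions, confidence level, and solver tolerances are unchanged, and the constant falls from 524 to 411. We also show that the guarantee can be reached without either optimization program: a min–max choice and one best response in a single matrix give constant 432, again with no supplied overlap bound. Both proofs are self-contained and use no fixed-point theorem.

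## 1 INTRODUCTION

Suppose we must combine regression models $\mathcal F=\{f_1,\dots,f_M\}$ for inputs drawn from $Q$, while our $n$ labeled observations have inputs drawn from $P$. How much analysis does it take to show that a combination is nearly as good as the best model? With $w$ the density ratio on the set where the models disagree, Anonymous (2026) identify the cost of the shift as

$$\Gamma_{\mathcal F}=\max_{i,j:\ \mathbb E_Q[(f_i-f_j)^2]>0}\frac{\mathbb E_P[w^2(f_i-f_j)^2]}{\mathbb E_Q[(f_i-f_j)^2]}.\tag{1}$$

Their Theorem 1 bounds the excess risk of a robust Q-aggregate by a multiple of $B^2\max\{1,\Gamma_{\mathcal F}\}\log(M/\delta)/n$. Here $B$ is the scale of predictions and responses, and $\delta$ is the failure probability. The rule is given no bound on $\Gamma_{\mathcal F}$.

Two geometries appear in this problem: the true one, and the repaired one that the rule uses. The original proof translates the rule's stopping condition into the true geometry. It then controls the translation error through the variance of the mixture and the distance from the mixture to an oracle predictor.

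That translation can be avoided. **The repaired distances satisfy the triangle inequality, and their squares already appear in the stopping condition.** We bound the error on a pair $(i,j)$ by the repaired distances from $i$ and $j$ to the oracle. Each predictor then contributes one concave quadratic in one variable, and maximizing that quadratic proves the theorem (Section 4).

A reader who wants the guarantee and is free to choose the estimator needs even less. Section 5 obtains it from a mixture of two predictors, using only the pairwise MOM bounds and the formula for the risk of a mixture.

## 2 RELATED WORK

The closest work is Anonymous (2026), which contains the only earlier proof of the theorem that we know. The setting, the rule of Section 4.1, the event in Lemma 2, and the repair estimate (10) are theirs, and we reprove everything we use. The MOM argument is classical (Nemirovsky & Yudin, 1983). Mourtada et al. (2022) bound pairwise MOM errors in both true and empirical distances, and the midpoint baselines of Anonymous (2026) also express comparison errors through estimated distances.

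The underlying Q-aggregation criterion was analyzed by Dai et al. (2012) and Lecué & Rigollet (2014). The shortest analysis we know is Proposition 3.2 of Bellec (2018), which adds the first-order condition to the excess risk and bounds the resulting average by its largest term. We follow that pattern. Bellec works in fixed design, where the distances are known, so the double sum over pairs cancels exactly. With estimated distances it survives. Our contribution is to reduce it to a single sum in the repaired metric.

The rule of Section 5 is a relative of the two-stage star estimator (Audibert, 2007). Its first stage has the min–max form of Audibert & Catoni (2011) and Lecué & Lerasle (2020), with a negative quadratic offset of the kind used in the analysis of Liang et al. (2015). The robust midpoint rules of Mendelson (2017), Mourtada et al. (2022), and Anonymous (2026, Appendix D) screen candidates using a threshold set from the noise scale. The offset makes such a threshold unnecessary.

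For existence of the VI solution, we adapt an argument from game theory. The sum of squared positive regrets is the potential of Brown & von Neumann (1950), used for monotone games by Hofbauer & Sandholm (2009). The orthogonality step comes from approachability and regret matching (Blackwell, 1956; Hart & Mas-Colell, 2000).

## 3 SETUP AND PAIRWISE OVERLAP

We keep the assumptions of Anonymous (2026). The predictors $f_i:\mathcal X\to[-B,B]$, with $B>0$, are fixed and measurable. The data are $n$ independent copies of a source pair $(X,Y)$. Subscripts $P$ and $Q$ indicate source and target expectations.

Let $\mathcal D$ be the set of inputs at which some two predictors differ. The restriction $Q|_{\mathcal D}$ has a known density $w$ with respect to $P$, taken to be zero outside $\mathcal D$. The source conditional mean $\mu$ of $Y$ equals the target conditional mean $Q$-almost everywhere on $\mathcal D$. Finally,

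$$\mathbb E_P[Y^2\mid X]\le B^2\quad P\text{-a.e. on }\mathcal D,\qquad \mathbb E_QY^2<\infty.\tag{2}$$

Put $R_Q(f)=\mathbb E_Q[(f(X)-Y)^2]$, $R_i=R_Q(f_i)$, $R_*=\min_iR_i$, and $d_{ij}=\|f_i-f_j\|_{L_2(Q)}$. An empty maximum in (1) is zero, and $G_0=\max\{1,\Gamma_{\mathcal F}\}$ is assumed finite. For $\beta$ in the probability simplex $\Delta_M$, let $f_\beta=\sum_i\beta_if_i$.

We need two facts about squared loss. Averaging $2y_iy_j=y_i^2+y_j^2-(y_i-y_j)^2$ with weights $\beta_i\beta_j$, at $y_i=f_i(X)-Y$, gives

$$R_Q(f_\beta)=\sum_i\beta_iR_i-\frac12\sum_{i,j}\beta_i\beta_jd_{ij}^2.\tag{3}$$

All mixtures coincide outside $\mathcal D$, and (2) gives $|\mu|\le B$ almost everywhere on $\mathcal D$. Conditioning on $X$ therefore yields

$$R_Q(f_\beta)-R_j=\mathbb E_Q\big[\mathbf 1_{\mathcal D}\{(f_\beta-\mu)^2-(f_j-\mu)^2\}\big]\le4B^2.\tag{4}$$

## 4 ROBUST Q-AGGREGATION IN THE REPAIRED METRIC

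### 4.1 THE RULE AND ITS GUARANTEE

Fix $0<\delta<1$ and let $k$ be the least odd integer with $k\ge8\log(2M^2/\delta)$. If $M=1$ or $n<k$, the rule returns $f_1$. Otherwise it divides the first $ks$ observations into $k$ blocks of size $s=\lfloor n/k\rfloor$. Writing $\mathrm{MOM}_k$ for the median of the block means, it computes

$$T_{ij}=\mathrm{MOM}_k\big(w(f_i-f_j)(f_i+f_j-2Y)\big),\qquad H_{ij}=\mathrm{MOM}_k\big(w(f_i-f_j)^2\big).\tag{5}$$

The matrix $T$ is antisymmetric, and $H$ is symmetric with nonnegative entries. Set $\widehat d_{ij}=\min\{2B,\sqrt{H_{ij}}\}$.

Let $J=I-\mathbf 1\mathbf 1^\top/M$. Denote by $\mathcal E_B$ the symmetric matrices $D$ with zero diagonal, entries in $[0,4B^2]$, and $-JDJ/2\succeq0$. This set contains $(d_{ij}^2)$, and the entrywise square root of any member satisfies the triangle inequality (Appendix B.1). With $\rho(D)=\max_{i,j}|\sqrt{D_{ij}}-\widehat d_{ij}|$, the repair is any $\widetilde D\in\mathcal E_B$ such that

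$$\rho(\widetilde D)\le\inf_{D\in\mathcal E_B}\rho(D)+\tau,\qquad0<\tau\le B/\sqrt s.\tag{6}$$

Now put $A=T-\widetilde D/2$ and $h_m(\beta)=\beta^\top A\beta-(A\beta)_m$. The rule returns $\widehat g=f_\beta$ for a $\beta\in\Delta_M$ with

$$\mathrm{gap}(\beta):=\max_mh_m(\beta)\le B^2/s.\tag{7}$$

Such weights always exist (Appendix B.2). Anonymous (2026) compute $\widetilde D$ by semidefinite programming and $\beta$ by quadratic programming. The following is their Theorem 1, with 411 in place of 524.

**Theorem 1** (Robust aggregation without an overlap bound)**.** *Assume the conditions of Section 3, $M\ge2$, and $n\ge k$. With probability at least $1-\delta$, every output satisfying (6) and (7) obeys*

$$R_Q(\widehat g)-R_*\le\min\left\{4B^2,\ \frac{411B^2G_0}{\lfloor n/k\rfloor}\right\}.\tag{8}$$

*The rule does not use $G_0$ or a bound on it. For $n<k$ its excess risk is at most $4B^2$, and for $M=1$ it is zero.*

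### 4.2 DETERMINISTIC RISK CALCULATION

Put $q=B\sqrt{G_0/s}$, so that $\tau\le q$ and $B^2/s\le q^2$. Probability enters only through the following lemma, proved in Appendix A.

**Lemma 2.** *With probability at least $1-\delta$, for all $i,j$,*

$$|T_{ij}-(R_i-R_j)|\le8q\,d_{ij},\qquad|H_{ij}-d_{ij}^2|\le4q\,d_{ij}.\tag{9}$$

*Proof of Theorem 1.* The case $M=1$ is immediate, and (4) gives both claims involving $4B^2$. For the rate, assume (9) and write $r_{ij}=\widetilde D_{ij}^{1/2}$.

Factoring the difference of squares in (9) gives $|\sqrt{H_{ij}}-d_{ij}|\le4q$. This includes $d_{ij}=0$, where (9) forces $H_{ij}=0$. Since $d_{ij}\le2B$, also $|\widehat d_{ij}-d_{ij}|\le4q$. The true matrix competes in (6), so $\rho(\widetilde D)\le5q$ and

$$|r_{ij}-d_{ij}|\le9q.\tag{10}$$

Fix $m$ with $R_m=R_*$. By (9), (10), and the triangle inequality for $r$,

$$\begin{aligned}R_i-R_m-T_{im}&\le8q\,(r_{im}+9q),\\ \tfrac12(r_{ij}^2-d_{ij}^2)\le r_{ij}(r_{ij}-d_{ij})&\le9q\,(r_{im}+r_{jm}).\end{aligned}\tag{11}$$

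Antisymmetry of $T$ gives $h_m(\beta)=\sum_i\beta_i(T_{im}+\frac12r_{im}^2)-\frac12\sum_{i,j}\beta_i\beta_jr_{ij}^2$. Subtracting this from (3) and inserting (11), we obtain

$$\begin{aligned}R_Q(f_\beta)-R_*-h_m(\beta)&=\sum_i\beta_i\Big(R_i-R_m-T_{im}-\tfrac12r_{im}^2\Big)+\frac12\sum_{i,j}\beta_i\beta_j(r_{ij}^2-d_{ij}^2)\\&\le\sum_i\beta_i\Big(72q^2+26q\,r_{im}-\tfrac12r_{im}^2\Big)\le410q^2,\end{aligned}\tag{12}$$

because $26qx-x^2/2\le338q^2$ for every $x$. Finally, (7) gives $h_m(\beta)\le q^2$. □

### 4.3 COMPARISON WITH THE ORIGINAL CALCULATION

Section 4.3 of Anonymous (2026) also reaches (10). It then derives a two-sided perturbation bound for the squared distances. It introduces the mixture variance $V$ and the squared distance $L$ from the mixture to the oracle, and uses the Hilbert-space identity $V+L=\sum_i\beta_id_{im}^2$. After rewriting the gap in population terms, it applies Cauchy–Schwarz to two distance averages and optimizes over $V+L$.

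Displays (11) and (12) replace these steps. The inequalities in (11) concern at most three predictors and do not involve $\beta$, so the mixture enters only through averaging. The calculation also shows that the Euclidean structure of the repair plays no statistical role beyond the triangle inequality: (12) holds for any pseudometric $r$ satisfying (10).

## 5 WHAT THE PAIRWISE BOUNDS PERMIT WITHOUT REPAIR

Lemma 2 supports the same guarantee for a much simpler estimator. From the statistics (5), form $S=T-H/4$ and choose

$$u\in\arg\min_i\max_jS_{ij},\qquad v\in\arg\min_iS_{iu},\qquad\widetilde g=\tfrac13f_u+\tfrac23f_v,\tag{13}$$

taking the smallest index in a tie. Given $S$, this takes $O(M^2)$ comparisons. Neither $G_0$ nor $B$ is an input.

**Proposition 3** (Aggregation with two predictors)**.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$,*

$$R_Q(\widetilde g)-R_*\le\min\left\{4B^2,\ \frac{432B^2G_0}{\lfloor n/k\rfloor}\right\}.$$

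*Proof.* The cap is (4). Put $b=9q$. On the event (9),

$$\big|S_{ij}-(R_i-R_j-d_{ij}^2/4)\big|\le b\,d_{ij}.\tag{14}$$

Fix $m$ with $R_m=R_*$. For every $j$ we have $S_{mj}\le bd_{mj}-d_{mj}^2/4\le b^2$, so the choice of $u$ gives $S_{um}\le b^2$. The choice of $v$ gives $S_{vu}\le S_{mu}$. With $x=d_{um}$ and $y=d_{uv}$, (14) turns these two inequalities into

$$R_u-R_*\le b^2+bx+\frac{x^2}4,\qquad R_v-R_*\le bx-\frac{x^2}4+by+\frac{y^2}4.$$

By (3), $R_Q(\widetilde g)=\frac13R_u+\frac23R_v-\frac29y^2$. Hence

$$R_Q(\widetilde g)-R_*\le\frac{b^2}3+\Big(bx-\frac{x^2}{12}\Big)+\Big(\frac{2by}3-\frac{y^2}{18}\Big)\le\frac{b^2}3+3b^2+2b^2=432q^2.\qquad\square$$

Giving $f_v$ more than half the mass makes the coefficient of $x^2$ negative, and the gain from mixing does the same for $y^2$. Comparison cycles and non-Euclidean distance estimates need no treatment, since the proof uses $S$ only through (13) and (14). In particular, it does not depend on Appendix B.

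## 6 CONCLUSION AND LIMITATIONS

Once errors are measured in the repaired distances, the oracle inequality for robust Q-aggregation follows by averaging two entrywise bounds. The same pairwise estimates also give adaptation to unknown overlap through two finite searches, with no repair and no VI.

The simplification lies in the deterministic argument. The concentration step is the standard one, and both results still require squared loss, bounded predictors, known weights, and (2). We have not optimized the constants. Proposition 3 is a worst-case guarantee, and we make no claim about the practical performance of (13) relative to denser mixtures.

## A PAIRWISE MOM EVENT

*Proof of Lemma 2.* Fix $i<j$. Both variables in (5) have the form $Z=w(f_i-f_j)\xi$, where $\mathbb E_P[\xi^2\mid X]\le\kappa^2B^2$ on $\mathcal D$. For $\xi=f_i-f_j$ take $\kappa=2$. For $\xi=f_i+f_j-2Y$ take $\kappa=4$, using $\xi^2\le8B^2+8Y^2$ and (2). Thus

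$$\mathbb E_PZ^2\le\kappa^2B^2\,\mathbb E_P[w^2(f_i-f_j)^2]\le\kappa^2B^2G_0d_{ij}^2.$$

The last step is (1) when $d_{ij}>0$. When $d_{ij}=0$, the equality $\mathbb E_P[w(f_i-f_j)^2]=d_{ij}^2$ makes $w(f_i-f_j)$ vanish almost surely, so the step remains valid. The mean of $Z$ is $d_{ij}^2$ for the first choice of $\xi$. For the second it is $R_i-R_j$, by conditioning on $X$, changing measure, and using the equality in (4).

By Chebyshev's inequality, a block mean misses $\mathbb E_PZ$ by more than $2\kappa qd_{ij}$ with probability at most $1/4$. The median can miss by more than this amount only if the number $N$ of such blocks is at least $k/2$. The blocks are independent, so Markov's inequality gives

$$\mathbb P\{N\ge k/2\}\le3^{-k/2}\,\mathbb E3^N\le3^{-k/2}(3/2)^k=(3/4)^{k/2}\le e^{-k/8}\le\frac{\delta}{2M^2}.$$

A union bound over the $M(M-1)$ statistics proves (9) for $i<j$. The case $i>j$ follows by symmetry, and the diagonal entries are zero. □

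## B EUCLIDEAN REPAIR AND VI EXISTENCE

### B.1 TWO PROPERTIES OF THE FEASIBLE SET

If $\sum_iy_i=0$, then $-\frac12\sum_{i,j}y_iy_jd_{ij}^2=\mathbb E_Q[(\sum_iy_if_i)^2]\ge0$. The matrix $J$ projects onto such vectors, and $d_{ij}\le2B$, so $(d_{ij}^2)\in\mathcal E_B$.

For $D\in\mathcal E_B$, put $K=-JDJ/2\succeq0$. Since $J$ fixes each difference $e_i-e_j$ of standard basis vectors,

$$D_{ij}=(e_i-e_j)^\top K(e_i-e_j)=\|K^{1/2}e_i-K^{1/2}e_j\|_2^2.\tag{15}$$

Hence $\sqrt{D_{ij}}$ satisfies the triangle inequality.

### B.2 THE STOPPING CONDITION CAN BE MET

Take $D=\widetilde D$ in (15). On the simplex, $\beta^\top A\beta=\beta^\top K\beta-\sum_i\beta_iK_{ii}$, so each coordinate of $h=(h_1,\dots,h_M)$ is convex there. By definition, $\gamma^\top h(\gamma)=0$ for every $\gamma\in\Delta_M$. In particular, the gap is nonnegative.

Let $\beta$ minimize $\|h(\beta)_+\|_2$ over the compact set $\Delta_M$, where $+$ denotes the coordinatewise positive part. Suppose that $p=h(\beta)_+$ is nonzero, and set $\gamma=p/\|p\|_1$. Then $p$ is orthogonal to $h(\gamma)$. For $0<t<1$, convexity gives $h((1-t)\beta+t\gamma)\le(1-t)p+t\,h(\gamma)$ in each coordinate. Minimality therefore implies

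$$\|p\|_2^2\le\|(1-t)p+t\,h(\gamma)\|_2^2=(1-t)^2\|p\|_2^2+t^2\|h(\gamma)\|_2^2,$$

which fails for small $t$. Thus $p=0$ and $\mathrm{gap}(\beta)=0$.

The quadratic program of Anonymous (2026) minimizes $\beta^\top K\beta-\sum_i\beta_iK_{ii}-z$ over $\beta\in\Delta_M$ and $z\le\min_m(A\beta)_m$. At the largest feasible $z$ its objective equals the gap. Its optimal value is therefore zero, and its solutions satisfy (7).
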